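\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand\Z{\mathbb{Z}}
\newcommand\C{\mathbb{C}}
\newcommand\cB{\mathcal{B}}
\newcommand\cH{\mathcal{H}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\Gper{\Gamma_{\mathrm{per}}}
\newcommand\ii{\mathrm{i}}
\newcommand\dist{\operatorname{dist}}

\begin{document}

\title[The optimal penalty in dual iterative substructuring]
{The optimal penalty in dual iterative substructuring on square subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note, we determine how well conditioned the FETI-DP method with a penalty term can be made, for the Poisson problem with linear elements on a uniform right triangulation of a square divided into square subdomains.
We find the limit of the whole spectrum of the inverse dual operator as $H/h\to\infty$, uniformly in the number of subdomains.
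It consists of an interval and at most two isolated points created by the cross points.
The limiting condition number is minimized by a unique penalty parameter, which lies in $(1.93,2.29)$, and the minimum lies strictly between $7/6$ and $6/5$.
In addition, for large $H/h$, the best condition number among all edgewise penalty matrices of norm at most $\eta$, where $\eta\geq2$, lies between $1+1/(3\eta)$ and $1+2/(5\eta)$.
\end{abstract}

\maketitle

In~\cite{LP:2009,LP:2017}, Lee and Park modified the FETI-DP method by penalizing the jump across the interface with a parameter $\eta$.
In two dimensions, their dual operator $F_\eta$ satisfies $\kappa(F_\eta)\leq 3(1+C/\eta)$, with $C$ independent of the subdomain size $H$ and the mesh size $h$.
The case for a small $\eta$ made in~\cite{LP:2017} relies on estimates for the extremal eigenvalues of $F=F_0$, whose proof was corrected by Lee, Park, and Park~\cite{LPP:2020}; see also the recent account~\cite{Park:2025}.
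Since these estimates contain unspecified constants, they determine neither the best $\eta$ nor the condition number that it achieves.

We answer both questions, in the limit $H/h\to\infty$, for the two-dimensional model problem used in~\cite[Proposition~1]{LPP:2020}.
We show that, for every $\eta>0$, $\kappa(F_\eta)$ tends to $\kappa_\infty(\eta)=\Lambda_+(\eta)/\Lambda_-(\eta)$, where
\begin{equation}\label{Lambda}
\begin{split}
\Lambda_+(\eta)&=\begin{cases}
\sqrt2+\frac{\eta}{3} & \text{for } \eta\leq\frac{3}{2\sqrt2},\\[2pt]
\eta+\frac{3}{4\eta} & \text{for } \eta>\frac{3}{2\sqrt2},
\end{cases}\\
\Lambda_-(\eta)&=\begin{cases}
\eta & \text{for } \eta\leq\frac32,\\[2pt]
\eta-e_*\bigl(\frac{2\eta}{3}\bigr) & \text{for } \frac32<\eta<\eta_c,\\[2pt]
\sqrt2+\frac{\eta}{3} & \text{for } \eta\geq\eta_c.
\end{cases}
\end{split}
\end{equation}
Here $2.12<\eta_c<2.88$, and $e_*>0$ is the unique root of an explicit scalar equation given in Lemma~\ref{Lem:eig}.
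It follows that the constant $3$ can be lowered below $6/5$ but not to $7/6$~(Proposition~\ref{Prop:opt}).
The obstruction comes from the cross points, and it persists if the mass matrix in the penalty term is replaced by arbitrary matrices on the subdomain edges~(Proposition~\ref{Prop:edge}).
At the end, we show that the lower bound for the Schur complement in~\cite[Proposition~4]{LPP:2020} is sharp for this model, and we find the rate at which the strengthened Cauchy--Schwarz inequality of~\cite[Proposition~1]{LPP:2020} degenerates.

Earlier lower bounds in domain decomposition, surveyed in~\cite{Brenner:2007}, concern the order of growth in $H/h$.
Numerical values of condition numbers for the related BDDC method were predicted by local Fourier analysis in~\cite{BHM:2019}.
Tuning an interface parameter by Fourier analysis along a straight interface is standard for optimized Schwarz methods~\cite{Gander:2006}, where cross points are known to require separate treatment~\cite{GK:2012}.
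Eigenvalues localized at corners are also known for continuous Robin and Steklov problems~\cite{LevPar:2008,BCM:2025}.
The choice $\eta=2$, which we analyze below, goes back to numerical experiments of Lee and Park.

We use the notation of~\cite{LPP:2020}.
The domain $\Omega=(0,1)^2$ is divided into $N\times N$ square subdomains $\Omega_j$, and each of them into $2n^2$ uniform right triangles, where $N=1/H\geq2$ and $n=H/h\geq2$.
The space $X_h^c$ consists of the functions that are conforming $\mathbb{P}_1$ functions in each subdomain, are continuous at the subdomain corners, and vanish on $\partial\Omega$.
We write $v=v_I+v_c+v_\Delta$ for the splitting into interior, corner, and remaining interface nodal values.
The Schur complement of $\tilde a(v,v)=\sum_j|v|_{H^1(\Omega_j)}^2$ with respect to $v_\Delta$ is $S$, and $B_\Delta$ is the signed Boolean matrix that gives the jumps, taken as right minus left and top minus bottom.
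The constants hidden in $\lesssim$ and $\approx$ are absolute, and $\sigma(\cdot)$ denotes the spectrum.

For a symmetric positive semidefinite matrix $Q$, let
\begin{equation*}
F[Q]=B_\Delta(S+B_\Delta^TQB_\Delta)^{-1}B_\Delta^T,\qquad F=F[0].
\end{equation*}
Minimizing the energy with the jump prescribed gives the known identities
\begin{equation}\label{inverse}
\mu^TF^{-1}\mu=\min_{\substack{v\in X_h^c\\ B_\Delta\bm v_\Delta=\mu}}\tilde a(v,v),
\qquad F[Q]^{-1}=F^{-1}+Q;
\end{equation}
see~\cite[Eq.~(3.4)]{LP:2017} and~\cite[Lemma~2.1]{Park:2025}.
The penalty term of Lee and Park is $\eta/h$ times the squared $L^2$-norm of the jump.
Thus $F_\eta=F[\eta M]$, where $M$ has one diagonal block $\frac16\operatorname{tridiag}(1,4,1)$ of order $n-1$ for each subdomain edge in the interface.
If $D$ denotes the matrix with blocks $\frac14\operatorname{tridiag}(-1,2,-1)$, then $M=I-\frac23D$ and
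\begin{equation}\label{shift}
F_\eta^{-1}=\eta I+(F^{-1}-aD),\qquad a=\frac{2\eta}{3}.
\end{equation}
Hence it suffices to study $F^{-1}-aD$ for $a\geq0$.

We begin by expressing this matrix through a convolution.
Let $\mathbb{L}$ be either $\Z^2$ or the discrete torus $(\Z/2Nn\Z)^2$.
For $\mu=(\mu_1,\mu_2)\in\ell^2(\mathbb{L};\C^2)$, let $\hat\mu(\xi)=\sum_p\mu(p)\exp(-\ii p\cdot\xi)$.
With $x_i=\sin^2(\xi_i/2)$, define the symbols
\begin{equation*}
\tau(\xi)=\frac{1}{x_1+x_2}
\begin{pmatrix} x_2(1+x_2) & -\frac14\sin\xi_1\sin\xi_2\\[2pt] -\frac14\sin\xi_1\sin\xi_2 & x_1(1+x_1)\end{pmatrix},
\quad
\delta(\xi)=\begin{pmatrix}x_2&0\\0&x_1\end{pmatrix},
\end{equation*}
and set $\tau(0)=0$.
A \emph{skeleton} is a set $\Gamma$ of pairs $(p,i)\in\mathbb{L}\times\{1,2\}$ with $p_i\in n\Z$.
Let $\ell^2(\Gamma)$ be the space of all $\mu$ with $\mu_i(p)=0$ for $(p,i)\notin\Gamma$, and let $A_\Gamma$ be the compression to $\ell^2(\Gamma)$ of the Fourier multiplier $\tau-a\delta$.
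We need the following skeletons:
\begin{align*}
\Gper&=\{(p,i): p_i\in n\Z\setminus Nn\Z,\ p_{3-i}\notin n\Z\} &&\text{on the torus},\\
\Gamma_i&=\{(p,i): p_i=0,\ p_{3-i}\neq0\},\quad \Gamma_+=\Gamma_1\cup\Gamma_2 &&\text{on } \Z^2.
\end{align*}
We call $\mu\in\ell^2(\Gper)$ \emph{symmetric} if each $\mu_i$ is even in $p_i$ and odd in $p_{3-i}$.

\begin{lemma}\label{Lem:symbol}
We have $\delta\leq\tau\leq2I$.
The symmetric functions form an invariant subspace of $A_{\Gper}$, on which $A_{\Gper}$ is unitarily equivalent to $F^{-1}-aD$.
The equivalence maps a vector of jumps to one half of its symmetric extension.
\end{lemma}
\begin{proof}
With $s_i=\sin(\xi_i/2)$ and $c_i=\cos(\xi_i/2)$, direct expansion shows that
\begin{equation}\label{rankone}
\hat\mu^*(\tau-\delta)\hat\mu=\frac{|s_2c_1\hat\mu_1-s_1c_2\hat\mu_2|^2}{s_1^2+s_2^2}\quad\text{for }\xi\neq0.
\end{equation}
This gives $\delta\leq\tau\leq\delta+I\leq2I$.
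The diagonal entries of the symbols are even in each $\xi_i$, and the off-diagonal entries are odd in each $\xi_i$.
Therefore $A_{\Gper}$ commutes with the two signed reflections that define the symmetric functions.

Identify the node $hp$ with $p\in\Z^2$.
For $v\in X_h^c$, let $u(p)$ be the mean of the values of $v$ at $p$.
Let $\mu_1$ and $\mu_2$ be the jumps of $v$ across the vertical and horizontal edges, extended by zero to all other nodes, including the corners.
Then $u$ vanishes on $\partial\Omega$, and otherwise $u$ and the jumps can be chosen freely.
Write $\partial_if(p)=f(p+\bm e_i)-f(p)$ and $\bar\mu_i(p)=\frac12(\mu_i(p+\bm e_i)+\mu_i(p))$.

The energy of $v$ on a mesh square is half the sum of the squared differences along its four sides.
Hence a mesh segment in the direction $\bm e_i$ contributes
\begin{equation}\label{segment}
(\partial_iu-\bar\mu_i)^2+\tfrac14(\partial_i\mu_{3-i})^2
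\end{equation}
to $\tilde a(v,v)$.
Indeed, if the segment does not lie in the interface, then the difference of $v$ along it is $\partial_iu-\bar\mu_i$, and $\partial_i\mu_{3-i}=0$.
If it does, then $\bar\mu_i=0$ and the two differences are $\partial_iu\pm\frac12\partial_i\mu_{3-i}$.

Extend $\mu$ symmetrically to the torus, and extend $u$ to be odd in both coordinates.
The sum of~\eqref{segment} over the torus is then $4\tilde a(v,v)$.
For fixed symmetric $\mu$, this sum is convex in $u$ and invariant under the odd reflections of $u$.
Its minimum over odd $u$ therefore equals its minimum over all $u$.
By Parseval's identity, the frequency $\xi$ contributes
\begin{equation*}
|2\ii s_1\hat u-c_1\hat\mu_1|^2+|2\ii s_2\hat u-c_2\hat\mu_2|^2+\hat\mu^*\delta\hat\mu .
\end{equation*}
The minimum over $\hat u(\xi)$ is $\hat\mu^*\tau\hat\mu$, by~\eqref{rankone} if $\xi\neq0$ and because $\hat\mu(0)=0$ otherwise.
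In view of~\eqref{inverse}, the form of $\tau$ on the extension is $4\mu^TF^{-1}\mu$.
Likewise, the form of $\delta$ is $4\mu^TD\mu$, and the squared norm of the extension is $4\mu^T\mu$.
\end{proof}

Next, we consider a single cross point.
For $0\leq x\leq1$, set
\begin{equation*}
r(x)=\sqrt{x(1+x)},\quad \omega(x)=\bigl(x(1-x)\bigr)^{1/4},\quad
\cB_a=\{r(x)-ax:0\leq x\leq1\}.
\end{equation*}
Since $r$ is concave, the lower endpoint of the interval $\cB_a$ is $\min\{0,\sqrt2-a\}$.
The upper endpoint is $\sqrt2-a$ if $a\leq3/(2\sqrt2)$, and $\frac12(a-\sqrt{a^2-1})$ otherwise.
On $L^2(0,1)$, define
\begin{equation*}
(K\varphi)(x)=\frac1\pi\int_0^1\frac{\omega(x)\omega(y)}{x+y}\varphi(y)\,dy,
\qquad G_\pm=r(x)-ax\pm K.
\end{equation*}
The kernel of $K$ is square integrable, and $K\geq0$ because $(x+y)^{-1}=\int_0^\infty\exp(-tx-ty)\,dt$.
By Weyl's theorem, $\sigma(G_+)$ consists of $\cB_a$ and possibly eigenvalues above it, while $\sigma(G_-)$ consists of $\cB_a$ and possibly eigenvalues below it.

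\begin{lemma}\label{Lem:cross}
We have $\sigma(A_{\Gamma_i})\subset\cB_a$ for $i=1,2$, and $\sigma(A_{\Gamma_+})=\sigma(G_+)\cup\sigma(G_-)$.
\end{lemma}
\begin{proof}
For $\mu\in\ell^2(\Gamma_+)$, we have $\hat\mu_1=f_1(\xi_2)$ and $\hat\mu_2=f_2(\xi_1)$ with functions $f_i$ of one variable.
Since
\begin{equation*}
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{x(1+x)}{\sin^2(t/2)+x}\,dt=r(x),
\end{equation*}
the operator $A_{\Gamma_i}$ is a compression of the multiplication of $f_i(t)$ by $r(x)-ax$, where $x=\sin^2(t/2)$.
Its spectrum thus lies in $\cB_a$.

The off-diagonal entry of $\tau$ is odd in each variable, so it couples only the odd parts of $f_1$ and $f_2$.
The even parts again contribute a subset of $\cB_a$.
For odd $f_i$, the condition $\mu_i(0)=0$ is automatic.
As $dx=\frac12\sin t\,dt=\omega^2dt$, the substitution $\varphi_i(x)=f_i(t)/(\sqrt\pi\,\omega(x))$, $0<t<\pi$, is unitary from the odd sequences onto $L^2(0,1)$.
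It transforms the odd part of $A_{\Gamma_+}$ into
\begin{equation}\label{block}
\begin{pmatrix} r-ax&-K\\-K&r-ax\end{pmatrix},
\end{equation}
which is unitarily equivalent to $G_+\oplus G_-$.
\end{proof}

The eigenvalues of $G_\pm$ can be found exactly by an argument of Wiener--Hopf type.
Extend $r$ holomorphically to $\C\setminus[-1,0]$, so that $r(z)=z+\frac12+O(1/z)$ at infinity.
For $a>1$ and $e>\max\{0,a-\sqrt2\}$, let $z_0$ be the larger root of
\begin{equation}\label{z0}
(a^2-1)z^2-(1+2ae)z+e^2=0,
\end{equation}
and define
\begin{gather*}
m(y)=\frac{\sqrt{y(1-y)}}{\pi\bigl(r(y)-ay+e\bigr)\bigl((ay+e)^2+y(1-y)\bigr)},\qquad
L(a,e)=\int_0^1m(y)\,dy,\\
R(a,e)=\frac{1}{\bigl(a-r'(z_0)\bigr)\bigl(az_0+e-\sqrt{z_0^2-z_0}\bigr)}.
\end{gather*}

\begin{lemma}\label{Lem:eig}
The following hold for $a\geq0$.
\begin{itemize}
\item[(i)] If $a\leq1/\sqrt2$, then $G_+$ has no eigenvalue outside $\cB_a$.
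If $a>1/\sqrt2$, then it has exactly one, namely $1/(2a)$.
\item[(ii)] There is $a_c\in(\sqrt2,\sqrt2+\frac12]$ such that $G_-$ has an eigenvalue outside $\cB_a$ if and only if $1<a<a_c$.
In that case, there is only one, namely $-e_*(a)$, where $e_*(a)$ is the unique solution $e>\max\{0,a-\sqrt2\}$ of $L(a,e)=R(a,e)$.
Moreover, $L(a,e)<R(a,e)$ implies $e_*(a)<e$.
\end{itemize}
\end{lemma}
\begin{proof}
For a function $\Phi$ defined off the cut $[-1,0]$, write $[\Phi](y)=\Phi(-y+\ii0)-\Phi(-y-\ii0)$ for $0<y<1$.
Note that $r(-y\pm\ii0)=\pm\ii\omega(y)^2$.
If $\Phi$ is bounded and holomorphic off the cut, with continuous boundary values on each side, then Cauchy's formula gives
\begin{equation}\label{Cauchy}
\Phi(z)=\Phi(\infty)-\frac1{2\pi\ii}\int_0^1\frac{[\Phi](y)}{y+z}\,dy.
\end{equation}
Conversely, by the Plemelj--Privalov theorem~\cite{Mus:1953}, if a H\"older continuous density vanishing at $0$ and $1$ is put in place of $[\Phi]$, then the right-hand side is such a function and its jump is that density.

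Suppose that $(r-ax+\nu K)\varphi=b\varphi$, where $\nu=\pm1$, $\varphi\neq0$, and $b\notin\cB_a$.
Let
\begin{equation*}
g(z)=r(z)-az-b,\qquad \Phi(z)=\frac1\pi\int_0^1\frac{\omega(y)\varphi(y)}{y+z}\,dy.
\end{equation*}
Then $g$ has no zero on $[0,1]$, in particular $b\neq0$, and
\begin{equation}\label{eigeq}
g\varphi+\nu\omega\Phi=0\quad\text{on }(0,1).
\end{equation}
The Cauchy--Schwarz inequality yields $\Phi(x)=O(x^{-1/4})$ on $(0,1)$, so that $\varphi$ is bounded by~\eqref{eigeq}.
This in turn yields $\Phi'(x)=O(x^{-3/4})$.
Hence $\omega\varphi=-\nu\omega^2\Phi/g$ is H\"older continuous and vanishes at $0$ and $1$.
It follows that $\Phi$ is bounded off the cut and $[\Phi]=-2\ii\omega\varphi$.

Consider the bounded function $\Psi(z)=g(-z)\Phi(z)-\nu g(z)\Phi(-z)$, which is holomorphic off $[-1,1]$.
By~\eqref{eigeq},
\begin{equation*}
[\Psi]=-2\ii\omega(g\varphi+\nu\omega\Phi)=0.
\end{equation*}
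Since $\Psi(-z)=-\nu\Psi(z)$, there is no jump across $(0,1)$ either.
The singularities at $0$ and $\pm1$ are removable, and Liouville's theorem shows that
\begin{equation}\label{functional}
g(-z)\Phi(z)-\nu g(z)\Phi(-z)=c
\end{equation}
for a constant $c$.
We put $U=\Phi/g$, which is not identically zero by~\eqref{eigeq}.

\emph{Proof of (i).}
For $\nu=1$, the left-hand side of~\eqref{functional} is odd, so that $c=0$ and $U(z)=U(-z)$.
Thus $U$ extends to an even meromorphic function on $\C$ without poles on $[-1,1]$; near $0$ it is bounded because $g(0)\neq0$.
At a pole $z$, we have $g(z)=g(-z)=0$.
Both $z$ and $-z$ are then roots of
\begin{equation*}
q(z)=g(z)\bigl(r(z)+az+b\bigr)=(1-a^2)z^2+(1-2ab)z-b^2 .
\end{equation*}
If $2ab\neq1$, this is impossible, so $U$ is entire.
Moreover, $U$ then vanishes at infinity, since $\Phi$ does and $g(\infty)=0$ only for $(a,b)=(1,\frac12)$.
This contradiction shows that $b=1/(2a)$ is the only candidate, and that there is none for $a=0$.

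Now let $a>1/\sqrt2$ and $b=1/(2a)<a$.
The function $r(z)+az+b$ has nonzero imaginary part off the real axis and on both sides of $(-1,0)$.
It is at least $b$ on $[0,\infty)$ and at most $b-a$ on $(-\infty,-1]$.
Hence~\eqref{Cauchy} applies to $\Phi=1/(r+az+b)$, and it gives $\omega\Phi=K\varphi$ on $(0,1)$ with
\begin{equation*}
\varphi(y)=\frac{\omega(y)}{(b-ay)^2+y(1-y)}.
\end{equation*}
Because $2ab=1$, the denominator, which is positive on $[0,1]$, equals $-q(y)=-g(y)/\Phi(y)$.
Therefore $g<0$ on $[0,1]$ and $g\varphi+K\varphi=0$, so that $b$ is an eigenvalue above $\cB_a$.

For $a=1/\sqrt2$, the candidate $1/(2a)=\sqrt2-a$ belongs to $\cB_a$, so $\max\sigma(G_+)+a=\sqrt2$.
The operator $G_++a=r+a(1-x)+K$ is nondecreasing in $a$.
Consequently, $\max\sigma(G_+)\leq\sqrt2-a$ for all $a\leq1/\sqrt2$.

\emph{Proof of (ii).}
If $a\leq1$, then $\tau-a\delta\geq0$ by Lemma~\ref{Lem:symbol}, and hence $G_-\geq0=\min\cB_a$ by Lemma~\ref{Lem:cross}.
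Let $a>1$ and $b=-e$ with $e>\max\{0,a-\sqrt2\}$.
Every zero of $g$ solves~\eqref{z0}.
The two roots of~\eqref{z0} are positive and are separated by $e/a$, so $z_0$ is the only zero of $g$ off the cut.
Since $g$ is concave on $[0,\infty)$ and positive on $[0,1]$, we have $z_0>1$ and $g'(z_0)<0$.
Also,
\begin{equation*}
R=-\frac{1}{g'(z_0)g(-z_0)}>0,\qquad |g(-y\pm\ii0)|^2=(ay+e)^2+y(1-y)\geq e^2.
\end{equation*}
The even function $1/(g(z)g(-z))$ has the jump $-2\pi\ii m$ across $(-1,0)$ and the residue $-R$ at $z_0$.
By Liouville's theorem,
\begin{equation}\label{split}
\frac1{g(z)g(-z)}=U_0(z)+U_0(-z),\quad\text{where}\quad
U_0(z)=\int_0^1\frac{m(y)}{y+z}\,dy+\frac{R}{z_0-z}.
\end{equation}
The function $gU_0$ is bounded and holomorphic off the cut, and its value at infinity is $(a-1)(R-L)$.
By~\eqref{split}, it equals $1/g(-z)-g(z)U_0(-z)$, so its jump is $-2\ii\omega^2U_0$.
Thus~\eqref{Cauchy} shows that $\varphi_e=\omega U_0$, which is positive on $(0,1)$, satisfies
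\begin{equation}\label{sign}
(G_-+e)\varphi_e=(a-1)(R-L)\,\omega.
\end{equation}
In particular, $-e$ is an eigenvalue if $L=R$.

Conversely, suppose that $-e$ is an eigenvalue.
By~\eqref{functional} with $\nu=-1$, we have $U(z)+U(-z)=c/(g(z)g(-z))$.
Hence $U$ and $cU_0$ have the same jump and the same residue at $z_0$.
Both vanish at infinity, so $U=cU_0$ and $c\neq0$.
Since $U=\Phi/g=O(z^{-2})$, we obtain $L=R$.
Each eigenvalue below $\cB_a$ therefore has a positive eigenfunction, and by orthogonality there is at most one.
If it exists, taking the inner product of~\eqref{sign} with its eigenfunction shows that $e-e_*(a)$ has the sign of $R-L$.

It remains to decide when the eigenvalue exists.
Let $1<a\leq\sqrt2$ and $e\downarrow0$.
Then $z_0\to1/(a^2-1)$ and $r'(z_0)\to(a^2+1)/(2a)<a$, so $R$ stays bounded.
On the other hand, $L\to\infty$ by Fatou's lemma, since the limit of $m(y)$ behaves like $1/(\pi y)$ near $0$.
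For small $e$, \eqref{sign} gives $\langle(G_-+e)\varphi_e,\varphi_e\rangle<0$, and so there is an eigenvalue below $\cB_a$.

For $a\geq\sqrt2$, the number $\min\sigma(G_-)-(\sqrt2-a)$ is nonpositive, continuous, and nondecreasing in $a$, and it is negative at $a=\sqrt2$.
By $x+y\geq2\sqrt{xy}$ and the Cauchy--Schwarz inequality,
\begin{equation*}
\langle K\varphi,\varphi\rangle\leq\frac1{2\pi}\left(\int_0^1\frac{\omega|\varphi|}{\sqrt x}\,dx\right)^2\leq\frac12\int_0^1(1-x)|\varphi|^2\,dx.
\end{equation*}
Together with $r(x)\geq\sqrt2x$, this gives $G_--(\sqrt2-a)\geq(a-\sqrt2-\frac12)(1-x)$.
The above number thus vanishes for $a\geq\sqrt2+\frac12$, and we take $a_c$ to be its first zero.
\end{proof}

Lemmas~\ref{Lem:cross} and~\ref{Lem:eig} identify $\Sigma_a=\sigma(A_{\Gamma_+})$ as
\begin{equation}\label{Sigma}
\Sigma_a=\begin{cases}
\cB_a & \text{for } 0\leq a\leq 1/\sqrt2,\\
\{-e_*(a)\}\cup\cB_a\cup\{1/(2a)\} & \text{for } 1<a<a_c,\\
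\cB_a\cup\{1/(2a)\} & \text{otherwise}.
\end{cases}
\end{equation}

To pass from one cross point to arbitrarily many, we approximate the nonlocal operator $A_\Gamma$ by operators of finite range.
We say that a matrix has \emph{range} $l$ if it couples only nodes at $\ell^\infty$-distance at most $l$.
For an integer $l\geq1$, let
\begin{equation*}
\rho_l(\xi)=\left(\frac{\sin l\theta}{l\sin\theta}\right)^2,\quad\text{where } 2\sin^2\theta=x_1+x_2.
\end{equation*}
This is a polynomial of degree $l-1$ in $x_1+x_2$ with value $1$ at $0$.
Hence $(1-\rho_l)\tau$ is a trigonometric polynomial of degree at most $l$ in each variable.
The compression $A_\Gamma^{(l)}$ of the multiplier $(1-\rho_l)\tau-a\delta$ to $\ell^2(\Gamma)$ therefore has range $l$.

\begin{lemma}\label{Lem:local}
Let $n\geq32$, and let $k$ be the power of two with $n/32<k\leq n/16$.
For every skeleton $\Gamma$, we have
\begin{equation}\label{approx}
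\|A_\Gamma-A_\Gamma^{(l)}\|\lesssim1/l\quad\text{for }1\leq l\leq n.
\end{equation}
Furthermore, for each $\lambda\in\sigma(A_\Gamma)$, there is a unit vector $f\in\ell^2(\Gamma)$, supported in a square of side $n/3$, such that
\begin{equation}\label{quasi}
\|(A_\Gamma^{(k)}-\lambda)f\|\lesssim\frac{a+\ln n}{n}.
\end{equation}
\end{lemma}
\begin{proof}
We have $0\leq\rho_l\tau\leq2\rho_lI$ and $\rho_l\leq\min\{1,2/(l^2x_i)\}$ for $i=1,2$.
If $\mu\in\ell^2(\Gamma)$, then $\hat\mu_i$ has period $2\pi/n$ in $\xi_i$.
In Parseval's identity, the weight of $|\hat\mu_i|^2$ may thus be replaced by its average over these shifts.
Since
\begin{equation*}
\frac1n\sum_{j=0}^{n-1}\min\left\{1,\frac{2}{l^2\sin^2(\xi_i/2+\pi j/n)}\right\}\lesssim\frac1n+\frac1l,
\end{equation*}
we obtain~\eqref{approx}.

The rest is a quantitative form of the localization used for band operators; cf.~\cite{LS:2014}.
Let $\chi$ be a real function on $\mathbb{L}$ with Lipschitz constant $\beta$ for the $\ell^\infty$-distance, and let $Y$ have range $l$.
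For finitely supported $f$ and $f'$, the function
\begin{equation*}
t\mapsto\langle\exp(\ii t\chi)Y\exp(-\ii t\chi)f,f'\rangle
\end{equation*}
is a finite exponential sum with frequencies in $[-\beta l,\beta l]$, bounded on the real line by $\|Y\|\|f\|\|f'\|$.
By Bernstein's inequality~\cite[Chapter~11]{Boas:1954}, its derivative is at most $\beta l$ times this bound.
Taking $t=0$ gives $\|\chi Y-Y\chi\|\leq\beta l\|Y\|$.
We apply this to each term of
\begin{equation*}
A_\Gamma^{(k)}=A_\Gamma^{(1)}+\sum_{j=1}^{\log_2k}\left(A_\Gamma^{(2^j)}-A_\Gamma^{(2^{j-1})}\right).
\end{equation*}
The first term has range $1$ and norm at most $a$.
The $j$th term of the sum has range $2^j$ and norm $\lesssim2^{-j}$ by~\eqref{approx}.
Hence
\begin{equation}\label{comm}
\|\chi A_\Gamma^{(k)}-A_\Gamma^{(k)}\chi\|\lesssim\beta(a+\ln n).
\end{equation}

Let $\chi_0$ be the function of period $n/2$ that equals $1$ on $[0,n/6]$, equals $0$ on $[n/4,5n/12]$, and is linear in between.
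With $\chi_1=1-\chi_0$, the four products $\chi_i(p_1)\chi_j(p_2)$ form a partition of unity with $\beta\lesssim1/n$.
Choose a unit vector $f_0$ with $\|(A_\Gamma-\lambda)f_0\|\leq1/n$.
One of the products, say $\chi$, satisfies $\|\chi f_0\|\geq1/4$.
By~\eqref{approx} and~\eqref{comm},
\begin{equation*}
\|(A_\Gamma^{(k)}-\lambda)\chi f_0\|\lesssim\frac{a+\ln n}{n}\|\chi f_0\|.
\end{equation*}
Now $\chi f_0$ is a sum of pieces supported in squares of side $n/3$ at mutual distance at least $n/6>2k$.
Their images under $A_\Gamma^{(k)}-\lambda$ have disjoint supports.
At least one nonzero piece therefore satisfies the same inequality, and we normalize it.
\end{proof}

We can now describe the spectrum of the dual operator.

\begin{proposition}\label{Prop:spec}
For all $a\geq0$, $N\geq2$, and $n\geq2$, the Hausdorff distance $d_{\mathrm H}$ to the set~\eqref{Sigma} satisfies
\begin{equation*}
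d_{\mathrm H}\bigl(\sigma(F^{-1}-aD),\Sigma_a\bigr)\lesssim\frac{a+\ln n}{n}.
\end{equation*}
Equivalently, for all $\eta\geq0$,
\begin{equation*}
d_{\mathrm H}\bigl(\sigma(F_\eta^{-1}),\,\eta+\Sigma_{2\eta/3}\bigr)\lesssim\frac hH\left(\eta+\ln\frac Hh\right).
\end{equation*}
\end{proposition}
\begin{proof}
Both sets in the first estimate lie in $[-a,2]$, so we may assume that $n\geq32$.
Let $f$ be as in Lemma~\ref{Lem:local}, and let $W$ be its square enlarged by $k$ in every direction.
The side of $W$ is less than $n/2$.
The vector $(A_\Gamma^{(k)}-\lambda)f$ depends only on $f$ and on the part of $\Gamma$ in $W$.
Hence~\eqref{quasi} remains valid when $f$ is translated to another skeleton that looks the same in the translated square.

First, let $\lambda\in\sigma(F^{-1}-aD)\subset\sigma(A_{\Gper})$.
The square $W$ meets at most one line $p_1\in n\Z$ and at most one line $p_2\in n\Z$.
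After a translation, $\Gper$ therefore coincides in $W$ with one of $\Gamma_+$, $\Gamma_1$, and $\Gamma_2$; the last two cover the corners on $\partial\Omega$.
These three operators are self-adjoint with spectra in $\Sigma_a$.
By~\eqref{approx} and~\eqref{quasi}, we get $\dist(\lambda,\Sigma_a)\lesssim(a+\ln n)/n$.

Conversely, let $\lambda\in\Sigma_a$, and apply Lemma~\ref{Lem:local} to $\Gamma_+$.
If $W$ meets both axes, translate the origin to $(n,n)$.
If $W$ meets only the axis $p_i=0$, translate this axis to $p_i=n$ in such a way that $0<p_{3-i}<n$ on $W$.
In both cases, the translated square lies in $(0,Nn)^2$, and the translate of $\Gamma_+$ agrees with $\Gper$ there.
The sum of the four signed reflections of the translated $f$ is symmetric and has norm $2$.
Its image under $A_{\Gper}-\lambda$ has norm $\lesssim(a+\ln n)/n$.
Lemma~\ref{Lem:symbol} now gives the first estimate, and the second follows from~\eqref{shift}.
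\end{proof}

For $\eta=0$, the limit set is $[0,\sqrt2]$.
Thus $\lambda_{\min}(F)\to1/\sqrt2$, which is the asymptotically sharp constant for this model in the lower bound of~\cite[Proposition~3]{LPP:2020}.
In general, the extreme points of $\eta+\Sigma_{2\eta/3}$ are the numbers $\Lambda_\pm(\eta)$ in~\eqref{Lambda}, with $\eta_c=3a_c/2$.
This allows us to optimize the penalty parameter.

\begin{proposition}\label{Prop:opt}
For every $\eta_0>0$, we have $\kappa(F_\eta)\to\kappa_\infty(\eta)=\Lambda_+(\eta)/\Lambda_-(\eta)$ as $H/h\to\infty$, uniformly in $\eta\geq\eta_0$ and $N\geq2$.
The function $\kappa_\infty$ has a unique minimizer $\eta_*$, and
\begin{equation*}
\frac{\sqrt{15}}2<\eta_*<\sqrt2+\frac{\sqrt3}2,\qquad
\frac76<\kappa_\infty(\eta_*)\leq\kappa_\infty(2)<\frac65.
\end{equation*}
Moreover, $\inf_{\eta\geq0}\kappa(F_\eta)\to\kappa_\infty(\eta_*)$ as $H/h\to\infty$, uniformly in $N\geq2$.
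\end{proposition}
\begin{proof}
Since $\frac\eta3I\leq F_\eta^{-1}\leq(2+\eta)I$, the first assertion follows from Proposition~\ref{Prop:spec}.
As the extreme spectral points of an affine family of bounded self-adjoint operators, $\Lambda_\pm$ are continuous and $\Lambda_-$ is concave.

We have $\Lambda_-\leq\min\{\eta,\sqrt2+\eta/3\}$.
The quotient $\Lambda_+/\eta$ is strictly decreasing, and $\Lambda_+/(\sqrt2+\eta/3)$ is strictly increasing for $\eta\geq3/\sqrt2$.
Both equal $7/6$ at $\eta=3/\sqrt2$.
At this point, $\Lambda_-<\eta$ because $e_*(\sqrt2)>0$.
Hence $\kappa_\infty(\eta)>7/6$ for every $\eta>0$.

Next, we prove that
\begin{equation}\label{e48}
e_*(4/3)<1/48.
\end{equation}
By Lemma~\ref{Lem:eig}, it suffices to check that $L<R$ for $a=4/3$ and $e=1/48$.
From~\eqref{z0}, we find $1.356<z_0<1.358$.
It follows that $a-r'(z_0)<0.296$ and $az_0+e-\sqrt{z_0^2-z_0}<1.14$, so that $R>2.9$.
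In $L$, we substitute $y=s^2$ and use
\begin{gather*}
(ay+e)^2+y(1-y)=e^2+\tfrac{19}{18}s^2+\tfrac79s^4\geq(s^2+e^2)\left(1+\tfrac79s^2\right),\\
r(y)-ay+e\geq(s+e)\left(\sqrt{1+s^2}-\tfrac43s\right)=\frac{(s+e)(1-\frac79s^2)}{\sqrt{1+s^2}+\frac43s}.
\end{gather*}
This gives
\begin{equation*}
L\leq\frac2\pi\int_0^1\frac{\sqrt{1-s^4}}{1-\frac{49}{81}s^4}\left(1+\frac{4s}{3\sqrt{1+s^2}}\right)\frac{s^2\,ds}{(s+e)(s^2+e^2)}.
\end{equation*}
Since $1-\frac{49}{81}s^4=\frac{32}{81}+\frac{49}{81}(1-s^4)$, the first factor is at most $81/(56\sqrt2)<1.023$ by the arithmetic--geometric mean inequality.
Furthermore,
\begin{gather*}
\int_0^1\frac{s^2\,ds}{(s+e)(s^2+e^2)}=\frac{\ln49}2+\frac{\ln2305}4-\frac{\arctan48}2<3.11,\\
\int_0^1\frac{4}{3\sqrt{1+s^2}}\,\frac{s^3\,ds}{(s+e)(s^2+e^2)}\leq\frac43\ln(1+\sqrt2)<1.18.
\end{gather*}
Thus $L<\frac2\pi\cdot1.023\cdot4.29<2.8$, which proves~\eqref{e48}.
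Consequently,
\begin{equation*}
\kappa_\infty(2)<\frac{2+3/8}{2-1/48}=\frac65.
\end{equation*}

If $\kappa_\infty(\eta)<6/5$, then both $\Lambda_+/\eta$ and $\Lambda_+/(\sqrt2+\eta/3)$ are less than $6/5$.
This forces $\sqrt{15}/2<\eta<\sqrt2+\sqrt3/2$.
Hence the minimum $\kappa_*$ of $\kappa_\infty$ is attained, and only in this interval.
There, the nonnegative function $\Lambda_+-\kappa_*\Lambda_-$ is strictly convex, so it has only one zero.

Finally, Proposition~\ref{Prop:spec} shows that $\kappa(F_\eta)>2$ for all $0\leq\eta\leq1/2$ once $n$ is large.
The last assertion then follows from the first with $\eta_0=1/2$.
\end{proof}

A Fourier analysis along a straight interface sees only the interval $\eta+\cB_{2\eta/3}$.
At $\eta=3/\sqrt2$, it would predict the condition number $(8-\sqrt2)/6=1.097\ldots$.
By Proposition~\ref{Prop:opt}, no choice of $\eta$ achieves this value for large $H/h$, even with four subdomains.

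One may try to do better by changing the penalty term itself.
Its size has to be restricted, since $\kappa(F[\eta I])\to1$ as $\eta\to\infty$ by~\eqref{inverse}, at the price of an ill-conditioned primal problem.
Let $\cQ_\eta$ be the set of symmetric matrices $Q$ with $0\leq Q\leq\eta I$ that are block diagonal with respect to the subdomain edges.
The blocks may be dense and may depend on the edge, on $H$, and on $h$.
Note that $\eta M\in\cQ_\eta$.

\begin{proposition}\label{Prop:edge}
There is an absolute constant $n_0$ such that, for all $H/h\geq n_0$, $N\geq2$, and $\eta\geq2$,
\begin{equation*}
1+\frac1{3\eta}<\min_{Q\in\cQ_\eta}\kappa(F[Q])<1+\frac2{5\eta}.
\end{equation*}
The upper bound holds for the tridiagonal matrix $Q=\eta I-\frac43D$, which equals $\eta M$ when $\eta=2$.
\end{proposition}
\begin{proof}
By Proposition~\ref{Prop:spec} and~\eqref{e48}, for large $n$ the spectrum of $F^{-1}-\frac43D$ lies above $-\frac1{48}$ and has diameter less than $\frac38+\frac1{48}=\frac{19}{48}$.
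For $Q=\eta I-\frac43D$, we obtain
\begin{equation*}
\kappa(F[Q])-1<\frac{19/48}{\eta-1/48}\leq\frac2{5\eta}.
\end{equation*}

For the lower bound, take $\varphi(x)=x^{1/4}(1-x)^{3/4}$, for which $\|\varphi\|^2=\pi/16$.
From
\begin{equation*}
\int_0^1\!\!\int_0^1\frac{x^\alpha y^\beta}{x+y}\,dx\,dy=\frac1{\alpha+\beta+1}\int_0^1\frac{t^\alpha+t^\beta}{1+t}\,dt
\end{equation*}
with $\alpha,\beta\in\{\frac12,\frac32\}$, we get $\langle K\varphi,\varphi\rangle=\frac1\pi(\frac89-\frac\pi4)$.
Therefore
\begin{equation*}
\frac{\langle K\varphi,\varphi\rangle}{\|\varphi\|^2}=\frac{128-36\pi}{9\pi^2}>\frac16.
\end{equation*}
Set $a=0$.
The Rayleigh quotients of~\eqref{block} at $(\varphi,-\varphi)$ and $(\varphi,\varphi)$ differ by more than $1/3$.
By density, there is a finitely supported unit vector $f=(f_1,f_2)\in\ell^2(\Gamma_+)$ such that, with $f'=(f_1,-f_2)$,
\begin{equation*}
d_0=\langle A_{\Gamma_+}f',f'\rangle-\langle A_{\Gamma_+}f,f\rangle>\frac13.
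\end{equation*}

For large $n$, translating $f$ and $f'$ to the cross point $(n,n)$ defines unit vectors of jumps $\mu$ and $\mu'$.
The four reflected copies in their symmetric extensions do not interact through $A_{\Gper}^{(k)}$.
By Lemma~\ref{Lem:symbol} and~\eqref{approx},
\begin{equation*}
\langle F^{-1}\mu',\mu'\rangle-\langle F^{-1}\mu,\mu\rangle=d_0+O(1/n).
\end{equation*}
On the other hand, $\mu'$ is obtained from $\mu$ by changing the sign on the horizontal edges.
Hence $\langle Q\mu',\mu'\rangle=\langle Q\mu,\mu\rangle$ for every $Q\in\cQ_\eta$, and the spectrum of $F^{-1}+Q$ has diameter at least $d_0-O(1/n)$.
Its smallest point is at most $\eta+\lambda_{\min}(F^{-1})$, and $\lambda_{\min}(F^{-1})\lesssim(\ln n)/n$ by Proposition~\ref{Prop:spec}.
It follows that
\begin{equation*}
\kappa(F[Q])-1\geq\frac{d_0-O(1/n)}{\eta+O((\ln n)/n)}>\frac1{3\eta}
\end{equation*}
for all $n$ beyond an absolute constant.
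\end{proof}

The restriction to edgewise penalties is essential: for $\eta\geq2$, the matrix $Q=\eta I-F^{-1}$ satisfies $0\leq Q\leq\eta I$ and gives $\kappa(F[Q])=1$.

We close with the two remaining propositions of~\cite{LPP:2020}.
Let $\gamma$ be the smallest constant such that
\begin{equation*}
|\tilde a(v_I+v_\Delta,v_c)|\leq\gamma\,\tilde a(v_I+v_\Delta,v_I+v_\Delta)^{1/2}\,\tilde a(v_c,v_c)^{1/2}
\end{equation*}
for every discrete $\tilde a$-harmonic extension $v=\cH^c(v_\Delta)$.
The example in~\cite[Proposition~1]{LPP:2020} gives $1-\gamma\lesssim H$ for $H/h=3$.
The true order is smaller, and $\gamma$ tends to $1$ also when $H$ is fixed and $h\to0$.

\begin{proposition}\label{Prop:S}
For $N\geq3$ and $n\geq2$, we have
\begin{equation*}
1-\gamma\approx H^2\left(1+\ln\frac Hh\right)^{-1},\qquad
\lambda_{\min}(S)\approx Hh\left(1+\ln\frac Hh\right)^{-1}.
\end{equation*}
\end{proposition}
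\begin{proof}
Write $\ell=1+\ln n$.
For each corner $P$ of $\Omega_j$, let $\psi_{j,P}$ be the usual logarithmic cutoff, that is, the finite element function on $\Omega_j$ with nodal values
\begin{equation*}
\psi_{j,P}(x)=\max\left\{0,\,1-\frac{\ln(1+|x-P|/h)}{\ln(1+n/4)}\right\}.
\end{equation*}
It equals $1$ at $P$ and vanishes at the nodes with $|x-P|\geq H/4$.
Summing its squared differences gives $|\psi_{j,P}|_{H^1(\Omega_j)}^2\lesssim1/\ell$.
With $\zeta(x)=\dist(x,\partial\Omega)$ and $\zeta_j=\inf_{\Omega_j}\zeta$, define
\begin{equation*}
w=\zeta_j+\sum_P\bigl(\zeta(P)-\zeta_j\bigr)\psi_{j,P}\quad\text{in }\Omega_j.
\end{equation*}
Then $w\in X_h^c$ and $w\geq\zeta_j\geq0$ in $\Omega_j$.
Since $\zeta(P)-\zeta_j\lesssim H$, we have $\tilde a(w,w)\lesssim1/\ell$.
As $N\geq3$, a fixed fraction of the subdomains have $\zeta_j\geq1/4$, so that $\bm w_\Delta^T\bm w_\Delta\gtrsim nN^2=1/(Hh)$.
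This proves $\lambda_{\min}(S)\lesssim Hh/\ell$.
The reverse inequality is~\cite[Proposition~4]{LPP:2020}.

For $v=\cH^c(v_\Delta)$, the orthogonality $\tilde a(v,v_c)=0$ used in~\cite{LPP:2020} gives $\tilde a(v-v_c,v_c)=-\tilde a(v_c,v_c)$ and $\tilde a(v-v_c,v-v_c)=\tilde a(v,v)+\tilde a(v_c,v_c)$.
Hence
\begin{equation}\label{gamma}
\frac{\gamma^2}{1-\gamma^2}=\max_{v_\Delta\neq0}\frac{\tilde a(v_c,v_c)}{\tilde a(v,v)}=\max_{v_\Delta\neq0}\frac{4\sum_Pv(P)^2}{\tilde a(v,v)},
\end{equation}
where the sum runs over the cross points.
For two corners $P$ and $P'$ of $\Omega_j$, the discrete Sobolev inequality~\cite[Lemma~2.3]{BX:1991} and the Poincar\'e inequality give $|v(P)-v(P')|^2\lesssim\ell\,|v|_{H^1(\Omega_j)}^2$.
Combined with the Friedrichs inequality on the grid of corners, this shows that~\eqref{gamma} is $\lesssim H^{-2}\ell$.

For the opposite bound, take $v=\cH^c(w_\Delta)$, so that $\tilde a(v,v)\leq\tilde a(w,w)\lesssim1/\ell$.
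At a cross point $P$, the value $v(P)$ is the mean of the eight adjacent values of $w_\Delta$.
Thus $v(P)\geq\zeta_j/4$ whenever $P$ is a corner of $\Omega_j$, and $\sum_Pv(P)^2\gtrsim H^{-2}$.
Therefore~\eqref{gamma} is $\approx H^{-2}\ell$, which is the claimed estimate for $1-\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCM:2025}
T.~Beck, Y.~Canzani, and J.~L. Marzuola,
\emph{On non-local exchange and scattering operators in domain decomposition methods},
arXiv:2504.05991, 2025.

\bibitem{Boas:1954}
R.~P. Boas,
\emph{Entire Functions},
Academic Press, New York, 1954.

\bibitem{BX:1991}
J.~H. Bramble and J.~Xu,
\emph{Some estimates for a weighted $L^2$ projection},
Math. Comp., 56 (1991), pp.~463--476.

\bibitem{Brenner:2007}
S.~C. Brenner,
\emph{Lower bounds in domain decomposition},
in Domain Decomposition Methods in Science and Engineering XVI, Lect. Notes Comput. Sci. Eng. 55, Springer, 2007, pp.~27--39.

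\bibitem{BHM:2019}
J.~Brown, Y.~He, and S.~MacLachlan,
\emph{Local Fourier analysis of balancing domain decomposition by constraints algorithms},
SIAM J. Sci. Comput., 41 (2019), pp.~S346--S369.

\bibitem{Gander:2006}
M.~J. Gander,
\emph{Optimized Schwarz methods},
SIAM J. Numer. Anal., 44 (2006), pp.~699--731.

\bibitem{GK:2012}
M.~J. Gander and F.~Kwok,
\emph{Best Robin parameters for optimized Schwarz methods at cross points},
SIAM J. Sci. Comput., 34 (2012), pp.~A1849--A1879.

\bibitem{LP:2009}
C.-O. Lee and E.-H. Park,
\emph{A dual iterative substructuring method with a penalty term},
Numer. Math., 112 (2009), pp.~89--113.

\bibitem{LP:2017}
C.-O. Lee and E.-H. Park,
\emph{A dual iterative substructuring method with a small penalty parameter},
J. Korean Math. Soc., 54 (2017), pp.~461--477.

\bibitem{LPP:2020}
C.-O. Lee, E.-H. Park, and J.~Park,
\emph{Correction to: A dual iterative substructuring method with a small penalty parameter},
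arXiv preprint, 2020.

\bibitem{LevPar:2008}
M.~Levitin and L.~Parnovski,
\emph{On the principal eigenvalue of a Robin problem with a large parameter},
Math. Nachr., 281 (2008), pp.~272--281.

\bibitem{LS:2014}
M.~Lindner and M.~Seidel,
\emph{An affirmative answer to a core issue on limit operators},
J. Funct. Anal., 267 (2014), pp.~901--917.

\bibitem{Mus:1953}
N.~I. Muskhelishvili,
\emph{Singular Integral Equations},
Noordhoff, Groningen, 1953.

\bibitem{Park:2025}
J.~Park,
\emph{Variational estimates for Schur complements of symmetric saddle point problems},
arXiv:2509.11434, 2025.

\end{thebibliography}

\end{document}
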